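# Periodic Look-Ahead Gains Give Single-Integrator Formations Bounded Variance at Bounded Average Control Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string of $N$ stochastically forced single-integrators with noise-free range measurements and memoryless linear nearest neighbor feedback. For the best constant gains found by Lin, Fardad, and Jovanović, the position variance grows like $\sqrt N$ when the control energy per vehicle is bounded. We show that this growth disappears if the gains may be periodic in time. We construct positive look-ahead gains for which every vehicle's position variance and time-averaged control variance are bounded by an absolute constant. The cost is therefore within a constant factor of the centralized optimum. The gains consist of traveling pulses and require a common clock. Their peak value grows with $N$, which we prove to be unavoidable. We also give lower bounds at bounded average control energy. Periodic symmetric positive semidefinite gain matrices never outperform their time average, so the variance per vehicle remains at least of order $N$. Spatially uniform nonnegative periodic gains cannot improve on order $\sqrt N$, and constant gains of arbitrary sign cannot improve on order $\log N$.

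## I. Introduction

### A. Background

A long formation can regulate its inter-vehicle distances well and still be far from rigid. Bamieh, Jovanović, Mitra, and Patterson [2] quantified this lack of *coherence* by the position variance per vehicle. For spatially invariant symmetric feedback in one dimension, this variance grows linearly with the number of vehicles $N$.

Lin, Fardad, and Jovanović [1] optimized the individual nearest neighbor gains. For single-integrators they proved that the symmetric problem is convex, and they solved it in closed form when there is no fictitious follower. At bounded control energy its optimum is still of order $N$. They also proved that the uniform look-ahead strategy gives order $\sqrt N$, and their numerically optimized non-symmetric gains exhibit the same order. We know of no published design that improves on this order in their model.

Several other enlargements of the controller class have been examined. Tegling, Mitra, Sandberg, and Bamieh [3] showed that one controller state per vehicle does not improve the scalings of [2] for spatially invariant relative feedback. Mistuning improves the stability margin [4], and heterogeneous dynamic controllers can prevent the amplification of a disturbance along the string [5]. Impossibility results are available for noisy distance measurements [6], and for string stability under homogeneous discrete-time controllers, including time-varying ones [7].

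The idea that time-varying gains can overcome limitations of decentralized control goes back at least to Anderson and Moore [8]. Optimal switching between consensus protocols is studied in [9]. Here we determine how much periodic gains can do for coherence.

### B. Preview of key results

We retain the single-integrator model and the control law of [1], and let the gains be periodic. Let $\Pi_g$ and $\Pi_{\rm ctr}$ be the time-averaged position and control variances per vehicle. Their product is invariant under a change of time scale, and it equals the value of $\Pi_g$ at unit control energy. Table I summarizes the results.

**Table I.** Best achievable $\Pi_g\Pi_{\rm ctr}$. The upper bounds in the first three rows are provided by the uniform constant gains of [1].

| Nearest neighbor gains | $\inf \Pi_g\Pi_{\rm ctr}$ | Result |
|---|---|---|
| periodic, symmetric, positive semidefinite | $\Theta(N)$, equal to the constant-gain optimum | Theorem 1 |
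| periodic, spatially uniform, nonnegative | $\Theta(\sqrt N)$ | Theorem 2 |
| constant, look-ahead | $\Theta(\sqrt N)$ | Theorem 3 |
| constant, arbitrary | $\Omega(\log N)$ | Theorem 3 |
| **periodic, look-ahead, positive** | $\Theta(1)$ | Theorem 4 |

The last row is the main result. For a fixed control penalty, it replaces the fourth-root growth of the cost per vehicle reported in [1] by a constant. The other rows show that nonnegative gains with this performance must be non-symmetric, spatially varying, and time-varying.

The mechanism is as follows. Under look-ahead control, a position error is a weighted sum of past disturbances. The weights form the law of a random walk that runs backward in time and steps toward the leader at a rate equal to the local gain. The variance is small when this law spreads quickly. A gain pulse of height $w$ that travels at $w$ vehicles per unit time keeps pace with the walk. The walk thus sees a high gain for a long time, although each vehicle applies that gain only briefly. We build a maneuver that spreads the walk over order $q^7$ vehicles at an energy of order $q^6\ln q$ per vehicle. The gap between these exponents lets us run maneuvers of all sizes with a finite average energy.

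Section II states the problem, and Section III treats symmetric gains. Section IV constructs the maneuver. Section V establishes the remaining scalings, and Section VI concludes.

## II. Problem formulation

### A. Single-integrator model with periodic gains

For $N\ge4$, the position errors obey

$$
\dot p_n=d_n+u_n,\qquad u_n=-f_n(t)(p_n-p_{n-1})-b_n(t)(p_n-p_{n+1}),\qquad 1\le n\le N. \tag{1}
$$

Here $p_0=p_{N+1}=0$, and the $d_n$ are independent white noises of unit intensity. We write $u=-K(t)p$. The case $b_N=0$ describes a formation without a fictitious follower. *Look-ahead* gains have $b_n=0$ for all $n$.

Gains are *admissible* if they are piecewise continuous, have a common period, and make $\dot p=-K(t)p$ exponentially stable. Stabilizing constant gains are admissible. Let $\Phi(t,s)$ be the transition matrix, and let $\langle\cdot\rangle$ denote the average over a period. The steady-state covariance

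$$
L(t)=\int_0^\infty\Phi(t,t-\tau)\Phi^T(t,t-\tau)\,d\tau
$$

is periodic and positive definite, and it satisfies $\dot L=I-KL-LK^T$.

### B. Performance measures

We use

$$
\Pi_g=\frac1N\langle\operatorname{tr}L\rangle,\qquad \Pi_{\rm ctr}=\frac1N\langle\operatorname{tr}KLK^T\rangle ,
$$

which reduce to the measures of [1] for constant gains. Replacing $K(t)$ by $\alpha K(\alpha t)$ divides $\Pi_g$ by $\alpha$ and multiplies $\Pi_{\rm ctr}$ by $\alpha$. For a control penalty $r>0$, the minimum over $\alpha>0$ of the cost $\Pi_g+r\Pi_{\rm ctr}$ is therefore $2\sqrt{r\,\Pi_g\Pi_{\rm ctr}}$.

The next lemma is the standard entropy balance of a Gaussian process.

**Lemma 1.** *Admissible gains satisfy*

$$
\langle\operatorname{tr}L^{-1}\rangle=2\operatorname{tr}\langle K\rangle\le4N\Pi_{\rm ctr},\qquad \Pi_g\Pi_{\rm ctr}\ge\tfrac14 .
$$

*Proof.* Averaging $\frac{d}{dt}\ln\det L=\operatorname{tr}L^{-1}-2\operatorname{tr}K$ gives the equality. Averaging

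$$
0\le\|KL^{1/2}-\tfrac12L^{-1/2}\|_F^2=\operatorname{tr}KLK^T-\operatorname{tr}K+\tfrac14\operatorname{tr}L^{-1}
$$

then gives the first inequality. The second follows from $\langle\operatorname{tr}L\rangle\langle\operatorname{tr}L^{-1}\rangle\ge N^2$. ∎

The value $1/4$ is the centralized optimum. It is attained by $K=\alpha I$, which requires every vehicle to measure its absolute position.

## III. Symmetric gains: time variation does not help

We first show that the optimal symmetric design of [1] remains exactly optimal among periodic positive semidefinite designs.

**Theorem 1.** *Let $K(t)=K(t)^T\succeq0$ be admissible, and let $\bar K=\langle K\rangle$. Then $\bar K\succ0$ and*

$$
\Pi_g\ge\frac{\operatorname{tr}\bar K^{-1}}{2N},\qquad \Pi_{\rm ctr}\ge\frac{\operatorname{tr}\bar K}{2N}. \tag{2}
$$

*The right-hand sides are the measures of the constant nearest neighbor gain $\bar K$. Moreover, $\Pi_g\Pi_{\rm ctr}\ge N/(24\pi^2)$.*

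*Proof.* A null vector of $\bar K$ would be a null vector of $K(t)$ for almost every $t$, contradicting stability. Thus $\bar K\succ0$, and this constant gain has covariance $\bar K^{-1}/2$. The second inequality in (2) follows from Lemma 1.

For the first inequality, introduce

$$
X(t)=\int_0^\infty\Phi(t,t-\tau)\,d\tau=2\int_0^\infty\Phi(t,t-\tau)\,\Phi(t-\tau,t-2\tau)\,d\tau .
$$

Since $2\operatorname{tr}(AB)\le\|A\|_F^2+\|B\|_F^2$, we have $\langle\operatorname{tr}X\rangle\le2\langle\operatorname{tr}L\rangle$. The matrix $X$ is periodic and $\dot X=I-KX$. Averaging $\dot X$ and $\frac d{dt}\|X\|_F^2$ gives

$$
\langle KX\rangle=I,\qquad\langle\operatorname{tr}X^TKX\rangle=\langle\operatorname{tr}X\rangle .
$$

Because $K$ is symmetric and positive semidefinite,

$$
0\le\big\langle\operatorname{tr}\,(X-\bar K^{-1})^TK(X-\bar K^{-1})\big\rangle=\langle\operatorname{tr}X\rangle-\operatorname{tr}\bar K^{-1}.
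$$

This proves (2).

For the last assertion, write $p^T\bar Kp=\sum_{n=1}^{N+1}k_n(p_n-p_{n-1})^2$. For $2\le n\le N$, positivity gives $2|k_n|\le\bar K_{n-1,n-1}+\bar K_{nn}$. Also $k_1=\bar K_{11}-k_2$ and $k_{N+1}=\bar K_{NN}-k_N$. Hence $\sum|k_n|\le3\operatorname{tr}\bar K$. The test vector $p_n=\sin(\pi n/(N+1))$ now gives

$$
\lambda_{\min}(\bar K)\le 6\pi^2\operatorname{tr}\bar K/(N+1)^3 .
$$

Combine this with (2) and $\operatorname{tr}\bar K^{-1}\ge1/\lambda_{\min}(\bar K)$. ∎

*Remark 1.* Without a fictitious follower, the gains $k_1=\sqrt{N/r}$ and $k_n=\sqrt{(N+1-n)/(2r)}$, $2\le n\le N$, found in [1] therefore minimize $\Pi_g+r\Pi_{\rm ctr}$ over the whole class of Theorem 1. The proof of (2) does not use the path structure, so it applies to any undirected network with a leader.

## IV. Design of traveling gain pulses

In this section $b_n=0$. We define positive bounded gains $f_n$ for all $n\in\mathbb Z$, and $\Phi$ denotes the transition matrix of

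$$
\dot x_n=-f_n(t)(x_n-x_{n-1}),\qquad n\in\mathbb Z .
$$

This matrix is lower triangular and stochastic. Its block with indices $1,\dots,N$ is the transition matrix of (1). The letter $C$ denotes absolute constants, whose values may change from line to line.

### A. A smoothing estimate

A row $\pi_m(s)=\Phi_{nm}(t,s)$ solves the adjoint equation

$$
\dot\pi_m=f_m\pi_m-f_{m+1}\pi_{m+1}. \tag{3}
$$

It is the law of the walk that starts from $n$ at time $t$ and, as $s$ decreases, jumps from $m$ to $m-1$ at rate $f_m(s)$. The following estimate will control both the spreading of this law and the control energy.

**Lemma 2.** *On a compact time interval, let $f_n$ and $W_n$ be continuously differentiable in time and periodic in $n$. Suppose that*

$$
0<f_n\le W_n,\qquad 2\frac{|\dot f_n|}{f_n}+\frac{|\dot W_n|}{W_n}+|W_n-W_{n\pm1}|\le\Lambda . \tag{4}
$$

*Then, for $s<t$ in that interval,*

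$$
f_n(t)\sum_m|\Phi_{nm}(t,s)-\Phi_{n-1,m}(t,s)|\le\sqrt{W_n(t)\Big(\Lambda+\frac1{t-s}\Big)}, \tag{5}
$$

$$
f_m(s)\,\Phi_{nm}(t,s)\le\sqrt{W_m(s)\Big(\Lambda+\frac1{t-s}\Big)} . \tag{6}
$$

The proof, in Appendix A, is a lattice version of Bernstein's classical maximum principle method for gradient estimates.

### B. The maneuver

We prescribe a flux $J_n$, compute the density $\rho_n$ that it transports, and take their ratio as the gain. Then $\rho$ solves (3) exactly. Such positive solutions are the continuous-time form of Kolmogorov's absolute probability sequences; see [10] for their use in consensus.

Let $q\ge q_0$ be an integer, where $q_0$ is a sufficiently large absolute constant, and set

$$
w=q^6,\qquad h=256q,\qquad \ell=wh/2=128q^7 .
$$

The pulse of amplitude $a>0$ is the $h$-periodic function

$$
\psi_a(\tau)=\sum_{i\in\mathbb Z}\big((\tau+ih)^2+a^{-6}\big)^{-2/3},
$$

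and $\psi_0=0$. It satisfies

$$
\psi_a(0)\ge a^4,\qquad \int_0^h\psi_a=c_0a,\qquad c_0=\int_{\mathbb R}(1+x^2)^{-2/3}dx<8 . \tag{7}
$$

Vehicle $n$ is assigned the amplitude and the peak time

$$
a_n=\frac{\operatorname{dist}(n,\ell\mathbb Z)}{64w}\in[0,q],\qquad \theta_n=\frac h4+\frac{n\bmod\ell}{w}\in\Big[\frac h4,\frac{3h}4\Big).
$$

Note that $a_n+a_{n+\ell/2}=q$. Also, $\theta_{n+1}=\theta_n+1/w$ unless $a_{n+1}=0$.

The *maneuver of size $q$* consists of two halves of duration $h$. In the first half,

$$
J_n(t)=q^5+w\,\psi_{a_n}(t-\theta_n).
$$

In the second half we restart the clock and use the same formula with $a_{n+\ell/2}$ and $\theta_{n+\ell/2}$. Throughout the maneuver,

$$
\rho_n(t)=1+\int_0^t(J_n-J_{n+1}),\qquad f_n=\frac{J_n}{\rho_n}. \tag{8}
$$

By (7), the total flux is

$$
\Gamma:=\int_0^{2h}J_n=512q^6+c_0q^7\le8q^7 . \tag{9}
$$

It does not depend on $n$, so $\rho_n(0)=\rho_n(2h)=1$.

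**Lemma 3.** *During the maneuver, $\tfrac12\le\rho_n\le Cq^4$ and $f_n\ge q^5/2$. On each half, the hypotheses of Lemma 2 hold with $\Lambda\le C$ and with weights that satisfy*

$$
W_n\le Cq^6,\qquad\int_0^hW_n\le Cq^6 .
$$

The verification is in Appendix B. In particular, each gain has integral $O(q^6)$, whereas the flux has integral of order $q^7$.

### C. Spreading of the weights

**Lemma 4.** *Consider a maneuver on $[0,2h]$ and a time $t\le2h$. Let $\pi(t)$ be a nonnegative row vector of total mass at most one. For $0\le s\le t$, set $\pi(s)=\pi(t)\Phi(t,s)$ and $z(s)=\sup_m\pi_m(s)$. Then*

$$
\int_0^tz\le C/q . \tag{10}
$$

*If $t=2h$, then also*

$$
z(0)\le z(2h),\qquad \int_0^{2h}z\le Cq^5z(2h), \tag{11}
$$

$$
z(0)\le\tfrac12z(2h)+Cq^{-7}. \tag{12}
$$

*Proof.* Let $\tau$ be the time from $s$ to $t$ or to the end of the half containing $s$, whichever comes first. Summing (6) against the value of $\pi$ at that endpoint gives

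$$
f_m(s)\pi_m(s)\le Cq^3\sqrt{1+1/\tau}. \tag{13}
$$

Dividing by $f_m\ge q^5/2$ and integrating over at most two halves proves (10).

Now let $t=2h$. Let $Y_s$ be the Markov chain that runs forward in time and jumps from $m$ to $m+1$ at the bounded rate $J_{m+1}/\rho_m$. Since $\pi$ and $\rho$ both solve (3), the ratio $y_m=\pi_m/\rho_m$ satisfies

$$
\dot y_m+\frac{J_{m+1}}{\rho_m}(y_{m+1}-y_m)=0 .
$$

Thus $y_{Y_s}(s)$ is a bounded martingale. As $\rho(2h)\equiv1$, it follows that $\pi_m(s)\le\rho_m(s)z(2h)$. This proves (11).

We next bound the displacement of $Y$. The identity $\dot\rho_k=J_k-J_{k+1}$ is also the forward Kolmogorov equation of $Y$. Hence $\rho_k(s)=\sum_i\mathbb P_i(Y_s=k)$, where $i$ is the state at time $0$. Counting the jumps into $k$ gives

$$
\sum_{i<k}\mathbb P_i(Y_{2h}\ge k)=\int_0^{2h}\rho_{k-1}\frac{J_k}{\rho_{k-1}}=\Gamma .
$$

The summands are nondecreasing in $i$, because two copies of $Y$ cannot cross without meeting and can be merged when they meet. Fix $m$, set $D=16q^7$ and $k=m+D$, and keep only the terms $m\le i<k$. By (9),

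$$
\mathbb P_m(Y_{2h}\ge m+D)\le\Gamma/D\le\tfrac12 . \tag{14}
$$

In one of the two halves, vehicle $m$ has amplitude at least $q/2$. We use the clock, amplitudes, and peak times of that half. For $m\le k\le m+D$, the amplitude is at least $q/2-D/(64w)=q/4$. In particular, $\theta_k$ increases with $k$ on this range.

Suppose that $Y$ stays below $m+D$. Then $s-\theta_{Y_s}$ is negative at the start of the half and positive at its end, and all its jumps are downward. It must therefore vanish at some time.

Let $\sigma$ be the first time in this half at which $Y_s<m+D$ and $s=\theta_{Y_s}$. If there is no such time, let $\sigma$ be the end of the maneuver. By (14), the latter case has probability at most $1/2$, and in that case $y_{Y_\sigma}(\sigma)\le z(2h)$. In the former case, $\tau\ge h/4$ and $J_{Y_\sigma}(\sigma)\ge w(q/4)^4$ by (7). Then (13) gives

$$
y_{Y_\sigma}(\sigma)=\frac{f_{Y_\sigma}(\sigma)\,\pi_{Y_\sigma}(\sigma)}{J_{Y_\sigma}(\sigma)}\le Cq^{-7}.
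$$

Optional stopping gives $\pi_m(0)=\mathbb E_m\,y_{Y_\sigma}(\sigma)$, and (12) follows. ∎

### D. Control energy of a maneuver

**Lemma 5.** *Suppose that system (1) performs a maneuver of size $q$, during which $\mathbb E\,p_m^2(t)\le V$ for all $m$ and $t$. Then every vehicle satisfies*

$$
\int_0^{2h}\mathbb E\,u_n^2\,dt\le C(1+V)\,q^6\ln q .
$$

*Proof.* Work in one half, with $0\le t\le h$. Set $t'=\max(0,t-1)$ and

$$
U_m(t,s)=-f_n(t)\big(\Phi_{nm}(t,s)-\Phi_{n-1,m}(t,s)\big).
$$

Then

$$
u_n(t)=\sum_{m\ge1}U_m(t,t')p_m(t')+\sum_{m\ge1}\int_{t'}^tU_m(t,s)\,d_m(s)\,ds ,
$$

and the two sums are independent. Estimate (5) and the trivial bound $\|U\|_1\le2f_n$ give

$$
\|U(t,s)\|_1^2\le W_n(t)\,\omega(t-s),\qquad\omega(\tau)=C\min(q^6,\,1+1/\tau).
$$

Apply Minkowski's inequality to the first sum. Apply the Itô isometry and $\|U\|_2\le\|U\|_1$ to the second. This yields

$$
\mathbb E\,u_n^2(t)\le W_n(t)\Big(V\omega(\min(t,1))+\int_0^1\omega\Big).
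$$

Here $\omega(1)\le C$ and $\int_0^1\omega\le C\ln q$. Integrate in $t$, using $W_n\le Cq^6$ on $[0,1]$ and $\int W_n\le Cq^6$ on $[1,h]$. ∎

## V. Performance vs. size

We first show that neither time variation nor spatial variation suffices by itself. We then assemble the maneuvers into a controller with size-independent performance.

### A. Spatially uniform periodic gains

**Theorem 2.** *If admissible gains satisfy $f_n=f(t)\ge0$ and $b_n=b(t)\ge0$ for all $n$, then $\Pi_g\Pi_{\rm ctr}\ge\sqrt N/2048$.*

*Proof.* Row $n$ of $\Phi(t,s)$ is the law of a nearest neighbor walk killed at $0$ and $N+1$. For the walk without killing, the mean number of jumps and the variance of the displacement both equal $\lambda=\int_s^t(f+b)$.

Suppose that $\lambda\le N/16$. At least $N/2$ starting points are at distance $N/4$ or more from both ends. For each of them, Markov's inequality bounds the killing probability by $1/4$. By Chebyshev's inequality, the free displacement is within $\sqrt N/2$ of its mean with probability at least $3/4$. The row therefore has mass at least $1/2$ on at most $2\sqrt N$ entries. Summing over these rows gives $\|\Phi(t,s)\|_F^2\ge\sqrt N/16$.

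Let $\mu=\langle f+b\rangle$. For each lag $\tau\le N/(32\mu)$, Markov's inequality shows that $\int_{t-\tau}^t(f+b)\le N/16$ for at least half of the times $t$ in a period. Hence

$$
N\Pi_g\ge\frac{N}{32\mu}\cdot\frac12\cdot\frac{\sqrt N}{16}.
$$

Finally, $\mu\le2\Pi_{\rm ctr}$ by Lemma 1. ∎

### B. Constant gains and gains with bounded peaks

For $1\le n\le N+1$, let $\kappa_n=\sup_t\max(|f_n|,|b_{n-1}|)$, where $b_0=f_{N+1}=0$. Let $\kappa$ be the average of these $N+1$ peak values.

**Theorem 3.**

*(a) All admissible gains, of any sign, satisfy $\Pi_g\ge\ln(N/2)/(24\pi\kappa)$.*

*(b) All stabilizing constant gains satisfy $\Pi_g\Pi_{\rm ctr}\ge\ln(N/2)/(240\pi)$.*

*(c) All stabilizing constant look-ahead gains satisfy $\Pi_g\Pi_{\rm ctr}\ge\sqrt N/10$.*

Part (a) is a long-wavelength estimate in the spirit of Mermin and Wagner [11].

*Proof.* (a) Define $H\succ0$ by

$$
p^THp=\sum_{n=1}^{N+1}(\kappa_n+\kappa)^2(p_n-p_{n-1})^2 .
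$$

From (1), $|K(t)p|^2\le4p^THp$, so $\|K(t)H^{-1/2}\|\le2$. The observability Gramian $P(s)=\int_s^\infty\Phi^T(t,s)\Phi(t,s)\,dt$ satisfies $\langle K^TP+PK\rangle=I$ and $\langle\operatorname{tr}P\rangle=N\Pi_g$. Therefore

$$
\operatorname{tr}H^{-1/2}=2\langle\operatorname{tr}PKH^{-1/2}\rangle\le4N\Pi_g .
$$

Let $M\ge N/2$ be the number of edges with $\kappa_n\le2\kappa$. Consider vectors $p$ that change only across these edges, with successive values $y_0=0,y_1,\dots,y_{M-1},y_M=0$. They satisfy $|p|^2\ge|y|^2$ and $p^THp\le9\kappa^2\sum(y_i-y_{i-1})^2$. The last sum is a quadratic form with eigenvalues $4\sin^2(\pi k/2M)$, $1\le k<M$. By the min–max principle, the $k$th smallest eigenvalue of $H$ is at most $(3\pi\kappa k/M)^2$. Thus $\operatorname{tr}H^{-1/2}\ge M\ln M/(3\pi\kappa)$, which proves (a).

(b) The Cauchy–Schwarz inequality gives $K_{ij}^2\le(KLK^T)_{ii}(L^{-1})_{jj}$. By Lemma 1, the absolute values of the entries on any one diagonal of $K$ sum to at most $2N\Pi_{\rm ctr}$. Up to sign, the gains are the off-diagonal entries of $K$, together with $f_1=K_{11}+K_{12}$ and $b_N=K_{NN}+K_{N,N-1}$. Hence $\sum(|f_n|+|b_n|)\le10N\Pi_{\rm ctr}$. So $\kappa\le10\Pi_{\rm ctr}$, and (a) applies.

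(c) Stability forces $f_n>0$. Put $\sigma_n^2=\sum_{j\le n}f_j^{-2}$. By induction on $n$, the spectral density of $p_n$ is

$$
\frac1{\omega^2}\Big(1-\prod_{j\le n}\frac1{1+\omega^2/f_j^2}\Big)\ge\frac{\sigma_n^2}{1+\sigma_n^2\omega^2}.
$$

Integration and Jensen's inequality give $L_{nn}\ge\sigma_n/2\ge n^{3/2}/(2\operatorname{tr}K)$. Hence $N\Pi_g\ge N^{5/2}/(5\operatorname{tr}K)$, and Lemma 1 completes the proof. ∎

### C. Spatially varying periodic look-ahead gains

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $N$, system (1) has admissible look-ahead gains with $1\le f_n(t)\le CN^{12/13}$ such that, in steady state,*

$$
\max_{n\le N}\ \sup_t\ \mathbb E\,p_n^2(t)\le C,\qquad\max_{n\le N}\ \langle\mathbb E\,u_n^2\rangle\le C .
$$

*Consequently, for every $r>0$, a time rescaling of these gains achieves $\Pi_g+r\Pi_{\rm ctr}\le2C\sqrt r$. The centralized optimum is $2\sqrt r$.*

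*Proof.* **Schedule.** Put $q_j=4^j$ and $T_j=2^{13j}=q_j^{13/2}$. Fix $j_0$ with $q_{j_0}\ge q_0$, and let $j_*$ be the least $j\ge j_0$ with $T_j\ge4N$.

Divide time into consecutive slots indexed by $k\in\mathbb Z$. The *level* of slot $k$ is the largest $j\in[j_0,j_*]$ for which $T_j$ divides $k$. A slot of level $j$ consists of one maneuver of size $q_j$. If there is no such $j$, the slot is *plain*: it has duration one and $f_n\equiv1$.

The schedule repeats after $T_{j_*}$ slots. Every slot lasts at least one time unit, and all gains lie between $1$ and $Cq_{j_*}^6\le CN^{12/13}$. The closed loop is triangular with diagonal entries at most $-1$, so the gains are admissible.

**Decay of the weights.** Fix $n\le N$ and a time $t$ in slot $k$, and let $\pi_m(s)=\Phi_{nm}(t,s)$. Since $\pi(s)$ is a probability vector,

$$
\mathbb E\,p_n^2(t)=\int_{-\infty}^t\sum_{m\ge1}\pi_m^2(s)\,ds\le\int_{-\infty}^t\max_{m\ge1}\pi_m(s)\,ds . \tag{15}
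$$

For $i\ge1$, let $z_i$ be the value of $\max_{m\ge1}\pi_m$ at the end of slot $k-i$. We claim that

$$
z_i\le C\,i^{-15/14}. \tag{16}
$$

As $s$ decreases, mass moves only to lower indices. We may therefore delete the mass at indices $m\le0$ before each application of Lemma 4. In a plain slot $\Phi$ is doubly stochastic, so the maximum cannot increase as $s$ decreases. Together with (11), this gives $z_{i+1}\le z_i\le1$.

Let $j_0\le j\le j_*$. Whenever $T_j$ divides $k-i$, that slot has level at least $j$, and (12) gives $z_{i+1}\le z_i/2+C2^{-14j}$. Applying this $14j$ times yields

$$
z_i\le C2^{-14j}\qquad\text{for }i>14jT_j .
$$

If $14j_0T_{j_0}<i\le T_{j_*}$, choose the largest $j$ with $14jT_j<i$. Then $i\le14(j+1)T_{j+1}$, so

$$
i^{15/14}z_i\le C(j+1)^{15/14}\,2^{-j/14}\le C .
$$

If $i\le14j_0T_{j_0}$, then (16) follows from $z_i\le1$. If $i>T_{j_*}$, the walk has run for a time of at least $i-1\ge4N$ with rates at least one. Hence

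$$
z_i\le\mathbb P\big(\operatorname{Poisson}(i-1)<N\big)\le2^Ne^{-(i-1)/2}\le e^{-(i-1)/4}.
$$

This proves (16).

**Position variance.** Split (15) into slots. The plain slots contribute at most $1+\sum_iz_i\le C$.

Fix a level $j$. The most recent slot of this level, which may be the current slot, contributes at most $C/q_j$ by (10). The $l$th slot of level $j$ before it has $i\ge lT_j$. By (11) and (16), these earlier slots contribute at most

$$
Cq_j^5\sum_{l\ge1}(lT_j)^{-15/14}\le Cq_j^5/T_j\le C/q_j .
$$

Since $\sum_j1/q_j<\infty$, we obtain $\mathbb E\,p_n^2(t)\le V$ for an absolute constant $V$.

**Control energy.** In a plain slot, $\mathbb E\,u_n^2\le4V$. A period lasts at least $T_{j_*}$ time units and contains at most $T_{j_*}/T_j$ slots of level $j$. Lemma 5 therefore gives

$$
\langle\mathbb E\,u_n^2\rangle\le4V+C(1+V)\sum_j\frac{q_j^6\ln q_j}{T_j}\le4V+C(1+V)\sum_jj\,2^{-j}\le C .
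$$

The last assertion follows from the rescaling in Section II-B. ∎

*Remark 2.* If periodicity is not required, the gains need not depend on $N$. Take $j_*=\infty$, use the slots $k\ge1$, and start from $p(0)=0$. The variance estimate is unchanged, except that the Poisson bound is not needed. The first $k$ slots contain at most $k/T_j$ maneuvers of level $j$, so the long-run average control variance has the same bound.

*Remark 3.* The same constant works on every directed sensing graph that has a spanning tree rooted at the leader. Each agent at depth $n$ applies the gain $f_n(t)$ to its position error relative to its parent. Every path from the root is then a copy of (1).

## VI. Concluding remarks

For single-integrator formations with exact range measurements, periodic look-ahead gains close the gap between nearest neighbor and centralized control, up to a constant factor. Periodic symmetric positive semidefinite gains give no improvement over constant ones. The advantage of non-symmetric gains found in [1] thus widens from $\sqrt N$ versus $N$ to $1$ versus $N$.

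The construction settles a question about scaling, and its constants are far too large for practical use. It assumes that vehicles know their indices and share a clock, and it bounds the control variance only on time average. We make no claim for noisy measurements or for double-integrators.

Two questions are left open. The least peak gain compatible with bounded $\Pi_g$ and $\Pi_{\rm ctr}$ lies between orders $\log N$ and $N^{12/13}$, by Theorems 3(a) and 4. Also, Theorem 1 does not cover symmetric gain matrices that are indefinite during part of the period.

## Appendix

### A. Proof of Lemma 2

Let $(\mathcal Dy)_n=\dot y_n+f_n(y_n-y_{n-1})$. We use two facts.

First, if $y$ is bounded and $\mathcal Dy\le0$, then $\sup_ny_n$ does not increase. This follows from variation of constants, since $\Phi$ is stochastic.

Second, $\mathcal D\,G(y)\le\nabla G(y)\cdot\mathcal Dy$ for a differentiable convex function $G$ and vector-valued $y$. This follows from $G(y_n)-G(y_{n-1})\le\nabla G(y_n)\cdot(y_n-y_{n-1})$.

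Let $\mathcal Dx=0$ with $|x_n(s)|\le1$, and put $v_n=\dot x_n=-f_n(x_n-x_{n-1})$. Direct calculation gives

$$
\mathcal Dv=\frac{\dot f}{f}\,v,\qquad\mathcal D(x^2)=-\frac{v^2}{f}\le-\frac{v^2}{W}.
$$

The function $Z=v^2/W$ is jointly convex in $(v,W)$ for $W>0$. By (4),

$$
(\mathcal DZ)_n\le Z_n\Big(2\frac{\dot f_n}{f_n}-\frac{\dot W_n}{W_n}-\frac{f_n}{W_n}(W_n-W_{n-1})\Big)\le\Lambda Z_n .
$$

The function $\eta(t)=(t-s)/(1+\Lambda(t-s))$ satisfies $\eta(s)=0$ and $\dot\eta+\Lambda\eta\le1$. Therefore $\mathcal D(x^2+\eta Z)\le0$, and so $\eta Z\le1$. That is,

$$
v_n^2(t)\le W_n(t)\Big(\Lambda+\frac1{t-s}\Big). \tag{17}
$$

Maximizing over the initial data $x(s)$ proves (5).

For (6), fix $n$ and $t$, and put $S_m(s)=\sum_{k\ge m}\Phi_{nk}(t,s)\in[0,1]$. By (3),

$$
\dot S_m=f_m\Phi_{nm}=f_m(S_m-S_{m+1}).
$$

Thus $x_k(\tau)=S_{-k}(t-\tau)$ solves the look-ahead equation with gains $f_{-k}(t-\tau)$. Condition (4) is invariant under this reflection of space and time, so (17) gives (6). ∎

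### B. Proof of Lemma 3

**Bounds on the pulse.** The function $(\tau^2+a^{-6})^{-2/3}$ is unimodal. Its sum over a lattice of spacing $h$ is at most its maximum plus $1/h$ times its integral. It is also bounded by $|\tau|^{-4/3}$. Hence

$$
\psi_a\le a^4+c_0a/h,\qquad\psi_a(\tau)\le Ch^{-4/3}\ \text{ if }\operatorname{dist}(\tau,h\mathbb Z)\ge h/4 . \tag{18}
$$

Termwise differentiation gives

$$
|\psi_a'|\le\tfrac43\min(a^3,\psi_a^{3/4})\,\psi_a,\qquad|\psi_a''|\le4a^6\psi_a,\qquad0\le\partial_a\psi_a\le4\psi_a/a . \tag{19}
$$

For $a,a'\ge0$ with $|a-a'|\le1$, it follows that

$$
|\psi_a-\psi_{a'}|\le C|a-a'|\,(1+\psi_a). \tag{20}
$$

Indeed, let $\alpha$ lie strictly between $a$ and $a'$. If $a\le2$, then $\psi_\alpha/\alpha\le C$ by (18). If $a>2$, then $\psi_\alpha/\alpha\le\psi_{2a}\le16\psi_a$.

**The density.** We treat either half in its own clock, shifting the index by $\ell/2$ in the second half. At the start of the half, $\rho_n\in[7/8,9/8]$, because $c_0w|a_n-a_{n+1}|=c_0/64<1/8$. Define

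$$
\phi_n(t)=\psi_{a_n}(t-\theta_n),\qquad\bar\phi_n(t)=w\int_{t-1/w}^t\phi_n,\qquad\beta_n=\rho_n-\bar\phi_n .
$$

By (19), and since $a_n\le q$ and $w=q^6$,

$$
|\bar\phi_n-\phi_n|\le Cq^{-3}\phi_n,\qquad|\dot{\bar\phi}_n-\dot\phi_n|\le C\phi_n . \tag{21}
$$

Either $\theta_{n+1}=\theta_n+1/w$ or $a_{n+1}=0$. In both cases, (8) gives

$$
\dot\beta_n(t)=w\,(\psi_{a_n}-\psi_{a_{n+1}})(t-\theta_n-1/w).
$$

This function has constant sign, so $\int_0^h|\dot\beta_n|<1/8$ by (7). By (18), $\bar\phi_n(0)\le1/4$ when $q_0$ is large. Together with (19) and (20), this yields

$$
\tfrac12\le\beta_n\le\tfrac54,\qquad|\dot\beta_n|\le C(1+\phi_n). \tag{22}
$$

For large $q_0$, (21) and (22) imply

$$
\tfrac12(1+\phi_n)\le\rho_n\le2(1+\phi_n)\le Cq^4 .
$$

Since $f_n=(q^5+w\phi_n)/\rho_n$, we obtain

$$
q^5/2\le f_n\le2q^5+2w\min(1,\phi_n). \tag{23}
$$

**Rate of change of the gain.** Drop the index $n$. From $f=w(q^{-1}+\phi)/(\bar\phi+\beta)$,

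$$
\frac{\dot f}{f}=\frac{\dot\phi}{q^{-1}+\phi}\cdot\frac{\bar\phi-\phi+\beta-q^{-1}}{\rho}+\frac{\dot\phi-\dot{\bar\phi}-\dot\beta}{\rho}.
$$

The second term is bounded by (21) and (22). By (19), (21), and (22), the absolute value of the first term is at most

$$
C\min(q^3,\phi^{3/4})\Big(q^{-3}+\frac1{1+\phi}\Big)\le C .
$$

Thus $|\dot f_n|\le Cf_n$.

**The weight.** Since $\min(1,|\tau|^{-4/3})\le2(1+\tau^2)^{-2/3}$, we have $\min(1,\psi_a)\le2\psi_1$ for every $a$. By (23), $f_n$ is bounded above by

$$
W_n(t)=2q^5+4w\big(\psi_1(t-\theta_n)+\psi_1(t-\theta_n-h/2)\big).
$$

From (7), (18), and (19),

$$
W_n\le Cw,\qquad|\dot W_n|\le\tfrac43W_n,\qquad\int_0^hW_n=2q^5h+8c_0w\le Cq^6 .
$$

Finally, $W_n$ has period $h/2$ in time, and $\theta_{n+1}\equiv\theta_n+1/w\pmod{h/2}$ for every $n$. Hence $W_{n+1}(t)=W_n(t-1/w)$, which gives $|W_n-W_{n\pm1}|\le C$. This establishes (4) with an absolute constant $\Lambda$. ∎

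## References

[1] F. Lin, M. Fardad, and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," *IEEE Trans. Automat. Control*, vol. 57, no. 9, 2012. arXiv:1112.4113.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, no. 9, 2012.

[3] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," *IEEE Trans. Automat. Control*, vol. 64, no. 12, 2019. arXiv:1710.02880.

[4] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Automat. Control*, vol. 54, no. 9, 2009.

[5] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271, 2024.

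[6] R. Pates, C. Lidström, and A. Rantzer, "Control using local distance measurements cannot prevent incoherence in platoons," in *Proc. IEEE Conf. Decision and Control*, 2017.

[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[8] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automat. Control*, vol. 26, no. 5, 1981.

[9] O. Ron, M. Margaliot, and M. S. Branicky, "Switching between linear consensus protocols: A variational approach," arXiv:1407.2399, 2014.

[10] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, no. 2, 2014.

[11] N. D. Mermin and H. Wagner, "Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models," *Phys. Rev. Lett.*, vol. 17, 1966.
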